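# UNIQUE BEST APPROXIMATION AND COAPPROXIMATION UNDER EQUIVALENT NORMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $G$ be a closed subspace of a real Banach space $X$. If $X$ is separable, or if $G$ is isomorphic to the dual of a separable space, we construct an equivalent norm for which $G$ is Chebyshev and co-Chebyshev and its metric projection and metric coprojection coincide. Such subspaces can be uncomplemented in uniformly convex spaces, and $n$-dimensional ones can have relative projection constant of order $\sqrt n$. We also prove that a separable subspace of a dual Banach space is Chebyshev for some equivalent norm if and only if it contains no copy of $c_0$. If it contains one, no equivalent norm makes it co-Chebyshev either.

**KEYWORDS:** Chebyshev subspace; co-Chebyshev subspace; metric coprojection; quasi-orthogonality; renorming.

**AMS Subject Classification:** 41A50, 41A52, 41A65, 46B03.

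## 1. INTRODUCTION AND PRELIMINARIES

Best coapproximation goes back to Franchetti and Furi [10] and Papini and Singer [17]. Narang and Gupta [16, Theorems 2.7 and 2.8] showed that the metric coprojection onto a co-Chebyshev subspace of a metric linear space is linear exactly when its kernel is a subspace, and likewise for metric projections. Their Theorems 2.10 and 2.12 assume that the kernel is an additive group. We ask how much of this linear structure follows from existence and uniqueness alone.

In a smooth Banach space every coproximinal subspace is the range of a linear projection of norm one (Beauzamy and Maurey [3]). Further sufficient conditions appear in [2], [13]; see also [8]. In the opposite direction, Lindenstrauss [15] found a coproximinal subspace of codimension two that is not one-complemented. Lima and Yost [14] constructed semi-$L$-summands with nonlinear metric projection. These are coproximinal, but their best coapproximations are not unique. We know of no earlier co-Chebyshev subspace with a nonlinear metric coprojection.

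We show that in separable spaces uniqueness places no isomorphic restriction on a subspace, even when the best approximation and the best coapproximation are required to agree (Theorem 2.4). In nonseparable spaces there is a restriction, and for separable Chebyshev subspaces of dual spaces we determine it exactly (Theorem 2.12).

All spaces are real Banach spaces, all subspaces are closed, and $B_X$ is the closed unit ball of $X$. For a subspace $G$, let $q:X\to X/G$ be the canonical mapping and $d(x)=\operatorname{dist}(x,G)$. Put
$$P_G(x)=\{g\in G:\|x-g\|=d(x)\},$$
$$R_G(x)=\{g\in G:\|g-y\|\le\|x-y\|\text{ for all }y\in G\}.$$
The subspace is *coproximinal* if $R_G(x)$ is never empty. It is *Chebyshev* (*co-Chebyshev*) if $P_G(x)$ ($R_G(x)$) is always a single point. The resulting map is the *metric projection* (*metric coprojection*). Following [16], $G$ is *quasi-orthogonal* if $\|g\|\le\|g+tx\|$ whenever $g\in G$, $t\in\mathbb R$ and $0\in P_G(x)$.

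We call $P:X\to G$ a *quasi-projection* if, for some constant $C$,
$$P(tx+g)=tPx+g,\qquad \|Px\|\le C\|x\|\qquad(x\in X,\ g\in G,\ t\in\mathbb R).$$
Then $P^{-1}(0)$ meets each coset of $G$ exactly once, and $\|x-Px\|\le Kd(x)$ with $K=1+C$. We call $P$ *countably determined* if there are $h_n\in X^*$ and continuous seminorms $p_n$ vanishing on $G$ such that
$$P^{-1}(0)=\{x:|h_n(x)|\le p_n(x)\text{ for all }n\in\mathbb N\}.\tag{1.1}$$
Each pair $(h_n,p_n)$ may be multiplied by a positive constant without affecting (1.1).

**Remarks 1.1.**

(i) A single-valued $P_G$ or $R_G$ is a quasi-projection. If a quasi-projection satisfies $\|Px\|\le\|x\|$ for all $x$, then $Px\in R_G(x)$.

(ii) We have $g\in R_G(x)$ if and only if $\|y+tg\|\le\|y+tx\|$ for all $y\in G$ and $t\in\mathbb R$. In particular, $P_G=R_G$ implies quasi-orthogonality. Writing $\tau(y,x)=\lim_{t\downarrow0}(\|y+tx\|-\|y\|)/t$, we also get
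$$\tau(y,\pm g)\le\tau(y,\pm x)\qquad(y\in G,\ g\in R_G(x)).\tag{1.2}$$

(iii) By the Bartle–Graves theorem [4], $q$ has a continuous homogeneous right inverse $s$ that is bounded on the unit ball. So $Px=x-s(qx)$ is a continuous quasi-projection. For any quasi-projection, the norm $N=\|\cdot\|+Kd$ satisfies $N(Px)\le N(x)$. Thus existence of best coapproximations can always be arranged, and the difficulty lies in uniqueness.

(iv) The $\ell_2$-sum of two uniformly convex spaces is uniformly convex. So is the sum of a uniformly convex norm and a continuous seminorm, because near-equality in the triangle inequality for the sum forces it for the norm.

We use the following classical theorems (see [1], [4]).

- (Bessaga–Pełczyński) In a space with no copy of $c_0$, a series converges if the set of all its finite subsums is bounded.
- (Sobczyk, Phillips) A copy of $c_0$ in a separable space is complemented, whereas $c_0$ is not complemented in $\ell_\infty$.
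- (Mazur) The norm of a separable space is Gâteaux differentiable on a dense set.

## 2. MAIN RESULTS

We begin by showing that the median of three numbers is a metric coprojection.

**Example 2.1.** Give $\mathbb R^4$ the norm
$$\|(x_1,x_2,x_3,t)\|=\max\{3|t|,\ 2|x_1+t|,\ 2|x_2+t|,\ 3|x_2|,\ 3|x_3|,\ 2|x_3-t|,\ 2|x_1-t|\},$$
and let $G=\{(a,a,a,t):a,t\in\mathbb R\}$. The median $m$ of $x_1,x_2,x_3$ is the only number lying between every two of them. Hence $(m,m,m,t)\in R_G(x_1,x_2,x_3,t)$ by Remark 1.1(i).

Let $(a,a,a,t')$ be any best coapproximation. Taking $y=(0,0,0,1)$ in (1.2) gives $t'=t$. Taking $y=(1,1,1,1)$, $(1,1,1,0)$ and $(1,1,1,-1)$ places $a$ between $x_1$ and $x_2$, between $x_2$ and $x_3$, and between $x_3$ and $x_1$. So $a=m$. Thus $G$ is co-Chebyshev and $R_G$ is nonlinear.

No smaller dimension works. A quasi-projection onto a hyperplane is linear, and a one-dimensional subspace is always one-complemented.

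The general construction needs two lemmas.

**Lemma 2.2.** *(a) If $X$ is separable, every norm-to-weak continuous quasi-projection is countably determined.*

*(b) If $G$ is isomorphic to the dual of a separable space, there is a countably determined quasi-projection of $X$ onto $G$.*

*Proof.* (a) Fix $x_0$ with $Px_0\ne0$ and put $v=x_0-Px_0$. As $P$ vanishes on $\mathbb Rv$, we have $Px_0\notin\mathbb Rv$. Choose $h\in X^*$ with $h(v)=0$ and $h(x_0)>d(x_0)$. We claim that for some $C$,
$$|h(x)|\le p(x):=d(x)+C\operatorname{dist}(x,G+\mathbb Rv)\qquad(x\in P^{-1}(0)).$$

Otherwise there are $x_k\in P^{-1}(0)$ with $d(x_k)=1$ and $|h(x_k)|>1+k\operatorname{dist}(x_k,G+\mathbb Rv)$. Since $\|x_k\|\le K$, we have $x_k+g_k-t_kv\to0$ for some $g_k\in G$ and $t_k\in\mathbb R$. Then $|t_k|d(v)\to1$, so we may assume $t_k\to t$. Now $g_k=P(x_k+g_k)\to P(tv)=0$ weakly. Therefore $h(x_k)\to h(tv)=0$, a contradiction.

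The open set $\{|h|>p\}$ contains $x_0$ and misses $P^{-1}(0)$. By the Lindelöf property, countably many such sets cover the complement of $P^{-1}(0)$.

(b) Every separable space is a quotient of $\ell_1$. Hence there is an isomorphism of $G$ onto a weak\* closed subspace of $\ell_\infty$. Extend it to a bounded operator $T:X\to\ell_\infty$. The equivalent norm
$$\nu(a)=\|a\|_\infty+\Big(\sum_k2^{-k}a_k^2\Big)^{1/2}$$
is strictly convex and weak\* lower semicontinuous. So $\nu=\sup_n|b_n|$ for some $b_n\in\ell_1$, and $\nu\circ T$ attains its minimum $p(x)$ on $x+G$ at exactly one point. Call this point $x-Px$.

Since $\nu(TPx)\le2\nu(Tx)$, the map $P$ is a quasi-projection. It satisfies (1.1) with $h_n=b_n\circ T$ and $p_n=p$. □

The next lemma adds two dimensions and encodes each inequality of (1.1) in the derivative of the norm at a separate point.

**Lemma 2.3.** *Let $P$ be a countably determined quasi-projection of $(X_0,N)$ onto $G_0$ with $N(Px)\le N(x)$ for all $x$. Put*
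$$X=X_0\oplus\mathbb R^2,\quad G=G_0\oplus\mathbb R^2,\quad\widetilde P(x,w)=(Px,w),\quad H(x,w)=\big(N(x)^2+\|w\|_2^2\big)^{1/2}.$$
*For every $\varepsilon>0$ there is a seminorm $S\le\varepsilon H$ such that, for the norm $H+S$, the subspace $G$ is co-Chebyshev and $R_G=\widetilde P$. If $G_0$ is Chebyshev in $(X_0,N)$ with metric projection $P$, then $G$ is also Chebyshev and $P_G=\widetilde P$.*

*Proof.* Let $d$ be the $N$-distance to $G_0$. In (1.1) we may assume that $|h_n|+p_n\le N/2$ for all $n$, and that $h_n=p_n=0$ for $n=1,2$. Put $e_n=(\cos\frac1n,\sin\frac1n)$ and
$$S_0(x,w)=\max\Big\{d(x),\ \sup_n\big(|h_n(x)+\langle e_n,w\rangle|+p_n(x)\big)\Big\}.$$
Then $S_0\le2H$. Take $S=\delta S_0$ with $\delta=\varepsilon/2$.

By (1.1), $|h_n(x-Px)|\le p_n(x-Px)=p_n(x)$. Hence $S_0(Px,w)\le S_0(x,w)$. The same inequality holds for $H$, so $\widetilde P(x,w)\in R_G(x,w)$.

For uniqueness, let $y_n=(0,e_n)\in G$. For each $n$ we have $\sup_{m\ne n}|\langle e_m,e_n\rangle|<1$, and the seminorms defining $S_0$ are uniformly Lipschitz. Therefore $S_0(x,w)=h_n(x)+\langle e_n,w\rangle+p_n(x)$ near $y_n$. For the norm $H+S$ this gives
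$$\tau(y_n,(x,w))=(1+\delta)\langle e_n,w\rangle+\delta h_n(x)+\delta p_n(x).$$
If $(g,w')\in R_G(x,w)$, then (1.2) yields
$$\big|(1+\delta)\langle e_n,w-w'\rangle+\delta h_n(x-g)\big|\le\delta p_n(x)\qquad(n\in\mathbb N).$$
The cases $n=1,2$ give $w'=w$. The others then give $x-g\in P^{-1}(0)$, that is, $g=Px$.

Finally, suppose $P$ is the metric projection and $Px=0$. Then $N(x)=d(x)$, so $S_0(x,0)=d(x)\le S_0(x+g,w)$ for all $(g,w)\in G$. Also $H(x,0)<H(x+g,w)$ unless $(g,w)=0$. Hence $P_G=\widetilde P$. □

We can now prove the first main theorem.

**Theorem 2.4.** *Let $G$ be a subspace of $X$. Suppose that $X$ is separable, or that $G$ is isomorphic to the dual of a separable space. Then $X$ has an equivalent norm for which $G$ is Chebyshev and co-Chebyshev and $P_G=R_G$. If $X$ is separable and uniformly convex, this norm can be taken uniformly convex.*

*Proof.* If $\dim G\le1$, take a bounded linear projection $Q$ onto $G$ and the norm $(\|Qx\|^2+\|x-Qx\|^2)^{1/2}$. Only uniqueness of best coapproximations needs checking. If $Qx=0$ and $g\in R_G(x)$, then $(1+t)^2\|g\|^2\le\|x\|^2+t^2\|g\|^2$ for all $t>0$, so $g=0$.

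Otherwise choose two functionals on $X$ whose restrictions to $G$ are linearly independent, and weak\* continuous in the dual case. Let $X_0$ be their common kernel and $G_0=G\cap X_0$. We may identify $X$ with $X_0\oplus\mathbb R^2$ and $G$ with $G_0\oplus\mathbb R^2$. The pair $(X_0,G_0)$ inherits the hypothesis. By Remark 1.1(iii) and Lemma 2.2, there is a countably determined quasi-projection $P:X_0\to G_0$.

Normalize (1.1) so that $|h_n|,p_n\le\|\cdot\|$, and define an equivalent norm on $X_0$ by
$$\Phi(x)=\max\{\|x\|,Kd(x)\}+\sum_n2^{-n}\max\{|h_n(x)|,p_n(x)\},$$
where $d$ is the distance to $G_0$. On the coset $x+G_0$, every term is minimized at $x-Px$. By (1.1), some term is strictly larger at any other point. So $P$ is the metric projection for $\Phi$, and also for $N=\Phi+\operatorname{dist}_\Phi(\cdot,G_0)$. Moreover
$$N(Px)=\Phi(Px)\le\Phi(x)+\Phi(x-Px)=N(x).$$
Lemma 2.3 gives the required norm.

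In the separable uniformly convex case, take instead $\Phi=\|\cdot\|$ and let $P$ be its metric projection. It is continuous, so Lemma 2.2(a) applies. The norms $N$, $H$ and $H+S$ are uniformly convex by Remark 1.1(iv). □

By the Lindenstrauss–Tzafriri theorem [1], a space not isomorphic to a Hilbert space has an uncomplemented subspace. This gives:

**Corollary 2.5.** *Every separable space not isomorphic to a Hilbert space has, for some equivalent norm, an uncomplemented quasi-orthogonal subspace that is Chebyshev and co-Chebyshev. For $\ell_p$ with $1<p<\infty$, $p\ne2$, the norm can be uniformly convex.*

An $n$-dimensional subspace always admits a linear projection of norm at most $\sqrt n$ (Kadec–Snobar [1]). Uniqueness does not improve this order.

**Corollary 2.6.** *For every $n\ge3$ there is a finite-dimensional space with an $n$-dimensional Chebyshev and co-Chebyshev subspace $G$ such that $P_G=R_G$ and every linear projection onto $G$ has norm at least $\frac13\sqrt{n-2}$.*

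*Proof.* Let $m=n-2$. The absolute projection constant of $\ell_2^m$ is at least $\sqrt{2m/\pi}>\frac34\sqrt m$ ([11], [19]). Embed $\ell_2^m$ almost isometrically in some $\ell_\infty^k$, and perturb the norm slightly to a strictly convex one. This gives $G_0\subset X_0$ such that $\dim G_0=m$ and every linear projection onto $G_0$ has norm at least $\frac34\sqrt m$.

For $N=\|\cdot\|+d\le2\|\cdot\|$, the lower bound becomes $\frac38\sqrt m$. It also holds for $G$ in $(X,H)$: if $Q$ projects onto $G$, the first component of $Q(x,0)$ defines a projection onto $G_0$ of no larger norm. Now apply Lemmas 2.2(a) and 2.3 to the metric projection, with $\varepsilon=1/8$. □

For reflexive subspaces of separable spaces, all metric coprojections can be described up to the two added dimensions.

**Theorem 2.7.** *Let $G_0$ be a reflexive subspace of a separable space $X_0$, and let $P:X_0\to G_0$ be a map. The following are equivalent:*

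*(i) For some equivalent norm on $X_0\oplus\mathbb R^2$, the subspace $G=G_0\oplus\mathbb R^2$ is co-Chebyshev and $R_G(x,w)=(Px,w)$.*

*(ii) $P$ is a norm-to-weak continuous quasi-projection.*

*If $X_0$ is uniformly convex, the norm in (i) can be taken uniformly convex.*

*Proof.* (i)⇒(ii). By Remark 1.1(i), $P$ is a quasi-projection. If $\xi_k\to\xi$, then $(R_G\xi_k)$ is bounded in the reflexive space $G$. Each of its weak cluster points is a best coapproximation to $\xi$, because the norm is weakly lower semicontinuous. So $R_G\xi_k\to R_G\xi$ weakly.

(ii)⇒(i). Apply Lemmas 2.2(a) and 2.3 with $N=\|\cdot\|+Kd$. The last assertion follows from Remark 1.1(iv). □

**Example 2.8.** Let $X_0=\ell_2\oplus_2\mathbb R^2$ and $G_0=\ell_2$. Define $\gamma:[0,\pi]\to\ell_2$ by letting $\gamma(0)=\gamma(\pi)=0$, letting $\gamma(1/k)$ be the $k$-th unit vector, and interpolating affinely. Put
$$P\big(g,(t\cos\theta,t\sin\theta)\big)=g+t\gamma(\theta)\qquad(t\in\mathbb R,\ 0\le\theta\le\pi).$$
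The path $\gamma$ is weakly continuous but is not norm continuous at $0$. So $P$ satisfies Theorem 2.7(ii) and is discontinuous. Thus *$\ell_2$ has an equivalent uniformly convex norm with a co-Chebyshev subspace of codimension two whose metric coprojection is discontinuous.*

**Remarks 2.9.** (i) Brown [7] found a discontinuous metric projection in a strictly convex reflexive space. In uniformly convex spaces metric projections are continuous, so Example 2.8 has no counterpart for best approximation.

(ii) By Corollary 2.5, the additivity assumed in [16, Theorems 2.10 and 2.12] does not follow from the other hypotheses there, even together with uniqueness and uniform convexity. By [3], the norms in that corollary cannot be smooth.

We now let $X$ be arbitrary. Elements of $X/G$ are regarded as cosets. The following selection lemma is the main step.

**Lemma 2.10.** *Let $G$ be a separable subspace of $X$ with no copy of $c_0$, and let $Z=X/G$. There are convex $1$-Lipschitz functions $m_k$ on $Z$, with $m_1=\|\cdot\|$, and an odd map $s:B_Z\to2B_X$, with $s(z)\in z$, such that the following holds.*

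$(*)$ *Let $\mu_n$ be finitely supported probability measures on $B_Z$ whose barycentres converge in norm to $z$. If $\int|m_k-m_k(z)|\,d\mu_n\to0$ for every $k$, then $\int s\,d\mu_n\to s(z)$ in norm.*

*Proof.* Let $\mathcal F$ consist of the functions
$$\psi(x)=\max_{1\le i\le l}(\|x-y_i\|-r_i)\qquad(l\in\mathbb N,\ y_i\in G,\ r_i\in\mathbb R).$$
These are convex and $1$-Lipschitz. The family is stable under finite maxima, addition of constants, translation by $G$ and the substitution $x\mapsto-x$. It is separable in the uniform metric because $G$ is separable.

For $\psi\in\mathcal F$ put $m_\psi(z)=\inf_{x\in z}\psi(x)$. This function is convex and $1$-Lipschitz. Choose a sequence $(\psi_k)$ in $\mathcal F$, every tail of which is dense, with $\psi_1=\|\cdot\|$. Write $m_k=m_{\psi_k}$.

Let $\sigma$ be the pseudometrizable topology on $Z$ generated by the $m_k$. Every $m_\psi$ is $\sigma$-continuous, being a uniform limit of functions $m_k$. Hence $z\mapsto-z$ is a $\sigma$-homeomorphism. The integral hypothesis in $(*)$ says exactly that $\mu_n(W)\to1$ for every $\sigma$-neighbourhood $W$ of $z$.

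*Step 1.* Put $A_k(z)=\{x\in z:\psi_k(x)\le m_k(z)+2/k\}$. We prove that
$$\inf_k\operatorname{diam}A_k(z)=0\qquad(z\in Z).\tag{2.1}$$
Fix $x\in z$ and $\varepsilon>0$. We claim that some $\psi\in\mathcal F$ satisfies $\psi(x)<0$ and $\psi(x+g)\ge0$ for all $g\in G$ with $\|g\|\ge\varepsilon$.

Suppose not. Given $g_1,\dots,g_{k-1}\in G$, let $y$ range over their subsums, including $0$, and consider
$$\psi(x')=\max_y\big(\|x'+y\|-\|x+y\|-2^{-k}\big).$$
As $\psi(x)<0$, there is $g_k\in G$ with $\|g_k\|\ge\varepsilon$ and $\|x+g_k+y\|<\|x+y\|+2^{-k}$ for all these $y$. By induction, $\|x+\sum_{k\in I}g_k\|\le\|x\|+1$ for every finite set $I$. Since $\sum g_k$ diverges, this contradicts the Bessaga–Pełczyński theorem.

Take $\psi$ as claimed, and choose $k$ with $2\sup|\psi_k-\psi|+2/k<-\psi(x)$. Then $\psi<0$ on $A_k(z)$, so $\operatorname{diam}A_k(z)\le2\varepsilon$. This proves (2.1).

*Step 2.* We construct $\sigma$-to-norm continuous maps $\gamma_k:Z\to G$ such that, for all $k$ and $z$, some $x\in z$ satisfies
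$$\psi_i(x-\gamma_i(z))<m_i(z)+1/i\qquad(1\le i\le k).\tag{2.2}$$
Take $\gamma_1=0$, and suppose $\gamma_1,\dots,\gamma_{k-1}$ are given. Let $\Gamma(z)$ be the set of $g\in G$ for which (2.2) has a solution $x\in z$ when $\gamma_k(z)$ is replaced by $g$.

The set $\Gamma(z)$ is convex. It is nonempty: if $x\in z$ solves the first $k-1$ inequalities and $x'\in z$ satisfies $\psi_k(x')<m_k(z)+1/k$, then $x-x'\in\Gamma(z)$.

For fixed $g$, define $\theta_z\in\mathcal F$ by
$$\theta_z(x)=\max\Big\{\max_{i<k}\big[\psi_i(x-\gamma_i(z))-m_i(z)-\tfrac1i\big],\ \psi_k(x-g)-m_k(z)-\tfrac1k\Big\}.$$
The map $z\mapsto\theta_z$ is continuous from $\sigma$ to the uniform metric, and
$$|m_{\theta_{z'}}(z')-m_{\theta_z}(z)|\le\sup|\theta_{z'}-\theta_z|+|m_{\theta_z}(z')-m_{\theta_z}(z)|.$$
Hence $W_g=\{z:g\in\Gamma(z)\}=\{z:m_{\theta_z}(z)<0\}$ is $\sigma$-open.

Take a locally finite $\sigma$-continuous partition of unity $(w_g)_{g\in G}$ subordinate to the cover $(W_g)$. Then $\gamma_k(z)=\sum_gw_g(z)g$ is continuous and belongs to $\Gamma(z)$, as required.

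*Step 3.* Let $C_k(z)$ be the set of $x\in z$ satisfying (2.2) with $\le$ in place of $<$. These sets are nonempty, closed and decreasing, and $C_k(z)\subset\gamma_k(z)+A_k(z)$. By (2.1), their intersection is a single point $s(z)$. The inequality for $i=1$ gives $\|s(z)\|\le\|z\|+1$.

Let $\mu_n$ and $z$ be as in $(*)$, put $b_n=\int s\,d\mu_n$, and fix $k$. The function $z'\mapsto\psi_k(s(z')-\gamma_k(z))$ is bounded on $B_Z$. It is at most
$$m_k(z')+1/k+\|\gamma_k(z')-\gamma_k(z)\|,$$
which is $\sigma$-continuous in $z'$. Jensen's inequality therefore gives
$$\limsup_n\psi_k(b_n-\gamma_k(z))\le m_k(z)+1/k.$$

Since $qb_n\to z$, there are $b_n'\in z$ with $\|b_n-b_n'\|\to0$. For large $n$, both $b_n'$ and $s(z)$ lie in $\gamma_k(z)+A_k(z)$. Thus $\limsup_n\|b_n-s(z)\|\le\operatorname{diam}A_k(z)$, and (2.1) yields $(*)$.

Finally, replacing $s(z)$ by $\frac12(s(z)-s(-z))$ makes $s$ odd and preserves the other stated properties. □

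The last lemma is a form of the argument of Bourgain [5] and Partington [18] for norms on $\ell_\infty/c_0$. For $M\subset\mathbb N$, let $B(M)$ be the set of elements of $B_{\ell_\infty}$ supported in $M$. A *cube* is a set $a+B(M)$, where $M$ is infinite and $a\in B_{\ell_\infty}$ vanishes on $M$.

**Lemma 2.11.** *Let $\rho_1,\rho_2,\dots$ be continuous sublinear functions on $\ell_\infty$ that are invariant under translation by $c_0$. Then there is a cube on which every $\rho_n$ is constant.*

*Proof.* Let $A=a+B(M)$ be a cube, $\rho$ one of the functions, $\alpha=\sup_A\rho$ and $\varepsilon>0$. The points of $A$ that vanish on an infinite subset of $M$ have dense convex hull in $A$. Indeed, split $M$ into $l$ infinite parts, and average the $l$ points obtained from a given point by setting it to zero on one part.

So some $a'\in A$, vanishing on an infinite $M'\subset M$, has $\rho(a')>\alpha-\varepsilon$. For $b\in B(M')$,
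$$\alpha\ge\rho(a'+b)\ge2\rho(a')-\rho(a'-b)>\alpha-2\varepsilon.$$
Repeating this, we obtain decreasing cubes $A_k=a_k+B(M_k)$ on which $\rho_1,\dots,\rho_k$ oscillate by less than $1/k$.

Choose distinct $n_k\in M_k$ and put $M=\{n_k:k\in\mathbb N\}$. Take a pointwise cluster point of $(a_k)$, set it to zero on $M$, and call the result $a$. For each $k$, every point of $a+B(M)$ differs from a point of $A_k$ in only finitely many coordinates. Hence every $\rho_n$ is constant on $a+B(M)$. □

The second main theorem follows from these two lemmas.

**Theorem 2.12.** *Let $G$ be a separable subspace of a Banach space $X$.*

*(a) If $G$ contains no isomorphic copy of $c_0$, then $X$ has an equivalent norm for which $G$ is Chebyshev and $P_G$ is continuous.*

*(b) If $G$ contains an isomorphic copy of $c_0$ and $X$ is complemented in $X^{**}$ (for example, if $X$ is a dual space), then for every equivalent norm on $X$ the subspace $G$ is neither Chebyshev nor co-Chebyshev.*

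*Proof.* (a) Assume $G\ne X$, and take $m_k$ and $s$ from Lemma 2.10. On $B_Z$ the convex functions $\varphi_k=m_k-m_k(0)+1$ take values in $[0,2]$. Put
$$F(z)=\sum_k2^{-k}\big(\varphi_k(z)^2+\varphi_k(-z)^2\big)\qquad(z\in B_Z).$$
This function is convex, continuous and even, with $F(0)=2$. Since $\varphi_1(z)=1+\|z\|$ and $\varphi_k(z)+\varphi_k(-z)\ge2$, we have $F(z)\ge(1+\|z\|)^2+1$. So $B=\{F\le3\}$ is the unit ball of an equivalent norm $|\cdot|$ on $Z$, and $F(z)=3$ when $|z|=1$.

Choose $r>0$ with $q(rB_X)\subset\frac12B$. Renorm $X$ with the unit ball
$$D=\overline{\operatorname{conv}}\,\big(s(B)\cup rB_X\big).$$
As $q(D)=B$, the new quotient norm is $|\cdot|$. To see that $G$ is Chebyshev, it suffices to show that $D\cap z=\{s(z)\}$ whenever $|z|=1$.

Let $x\in D\cap z$. Write
$$x=\lim_n\Big[(1-t_n)\int s\,d\mu_n+t_nv_n\Big],$$
where $t_n\in[0,1]$, $v_n\in rB_X$, and the $\mu_n$ are finitely supported probability measures on $B$. Applying $q$ gives $1\le\liminf(1-t_n/2)$, so $t_n\to0$. Hence $\int s\,d\mu_n\to x$, and the barycentres $z_n$ of $\mu_n$ tend to $z$. It follows that
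$$0\le\int F\,d\mu_n-F(z_n)\le3-F(z_n)\to0.$$

Each summand of $F$ is convex, so its own gap in Jensen's inequality tends to zero. Using $\int\varphi_k\,d\mu_n\ge\varphi_k(z_n)\ge0$, we get
$$\int(\varphi_k-\varphi_k(z_n))^2\,d\mu_n\le\int\varphi_k^2\,d\mu_n-\varphi_k(z_n)^2\to0.$$
Thus $(*)$ applies, and $x=s(z)$.

Applied to point masses, $(*)$ shows that $s$ is continuous. Since $x-P_Gx=|qx|\,s(qx/|qx|)$ for $x\notin G$ and $s$ is bounded, $P_G$ is continuous.

(b) Let $j:c_0\to G\subset X$ be an isomorphic embedding. Composing $j^{**}$ with a projection of $X^{**}$ onto $X$ gives an operator $T:\ell_\infty\to X$ extending $j$. Fix an equivalent norm on $X$.

Suppose $G$ is Chebyshev, and put $P=P_G$. By Lemma 2.11, $d\circ T$ is constant on a cube $A$. On $T(A)$, a convex combination of nearest points is therefore a nearest point to the corresponding combination. By uniqueness, $P\circ T$ is affine on $A$.

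Suppose instead that $G$ is co-Chebyshev, and put $P=R_G$. Choose a dense sequence $(y_n)$ in $G$ at which the norm of $G$ is Gâteaux differentiable. The function $u_n=\tau(y_n,\cdot)$ is continuous and sublinear on $X$ and linear on $G$. Consequently $u_n(x+g)=u_n(x)+u_n(g)$ for $g\in G$. We claim that
$$g\in R_G(x)\iff u_n(g)\le u_n(x)\ \text{ for all }n.\tag{2.3}$$
Necessity is (1.2). Conversely, these inequalities give $\|y_n+x-g\|\ge\|y_n\|+u_n(x-g)\ge\|y_n\|$, and density of $(y_n)$ yields $g\in R_G(x)$.

Let $h_n\in X^*$ extend $u_n|_G$, and apply Lemma 2.11 to the functions $(u_n-h_n)\circ T$. All $u_n\circ T$ are then affine on a common cube $A$. By (2.3) and uniqueness, $P\circ T$ is again affine on $A$.

In either case, write $A=a+B(M)$. The map $b\mapsto PT(a+b)-PTa$ is bounded and affine on $B(M)$ and vanishes at $0$. It extends to a bounded linear operator $L:\ell_\infty(M)\to G$, which agrees with $j$ on $c_0(M)$.

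By Sobczyk's theorem there is a bounded operator $J:G\to c_0(M)$ such that $Jj$ is the identity on $c_0(M)$. Then $JL$ projects $\ell_\infty(M)$ onto $c_0(M)$, contradicting Phillips' theorem. □

By a theorem of James [1], a space with an unconditional basis and no copy of $c_0$ is isomorphic to a separable dual. Theorems 2.4 and 2.12 therefore give:

**Corollary 2.13.** *Let $X$ be complemented in $X^{**}$, and let $G\subset X$ have an unconditional basis. The following are equivalent:*

*(i) $G$ contains no copy of $c_0$.*

*(ii) $G$ is Chebyshev for some equivalent norm on $X$.*

*(iii) $G$ is co-Chebyshev for some equivalent norm on $X$.*

*(iv) For some equivalent norm on $X$, the maps $P_G$ and $R_G$ are single-valued and equal.*

**Remarks 2.14.** (i) Theorem 2.12(b) applies to $c_0\subset\ell_\infty$, to $C[0,1]\subset L_\infty[0,1]$, and to the compact operators in $B(\ell_2)$. So Theorem 2.4 fails for arbitrary pairs. Conversely, Theorem 2.4 shows that Theorem 2.12(b) needs a hypothesis on $X$.

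(ii) For separable $X$, Kaufman [12] used renormings to prescribe the set of points having a nearest point in a nonreflexive subspace. Theorem 2.12(a) concerns uniqueness and allows any $X$. The partition-of-unity argument in Step 2 of Lemma 2.10 is Browder's [6], and sums of squares of convex functions are a standard renorming device [9].

(iii) We have not decided whether conditions (i) and (iii) of Corollary 2.13 are equivalent for every separable $G$.
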